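\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage[numbers]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\bias}{bias}

\begin{document}
\title{A Two-Bandwidth Proof of the Bias Bounds for\\ CDF Estimation with Infinite-Order Kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A short, self-contained proof is given of the theorem of Berg and Politis on the bias of flat-top kernel estimators of a cumulative distribution function (CDF). The estimator is compared with itself at a smaller bandwidth, which is then sent to zero. Generalized functions, convolutions and inversion formulas are all avoided, and no assumption is added on the kernel or on the data. The dependence of the bounds on the flat-top radius is made explicit and is shown to be sharp.
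\end{abstract}

\section{Introduction}

We study the bias that arises when the empirical distribution function (EDF) is smoothed with a kernel whose Fourier transform equals one near the origin. The main theorem of Berg and Politis \cite[Theorem 1]{berg09} says that this bias is polynomially small in the bandwidth, exponentially small, or exactly zero, according to how fast the characteristic function of the data decays. Their bandwidth choices and their deficiency comparison with the EDF rest on this result, which is the CDF counterpart of the density bounds of Politis and Romano \cite{politis99}.

The obstacle to a direct Fourier argument is that a CDF is not integrable. In \cite{berg09} the mean of the estimator is first turned into a convolution, and the CDF is then transformed as a generalized function. Abdous \cite{abdous93} and Chac\'on, Monfort and Tenreiro \cite{chacon14} use Parseval's identity instead; this gives the integrated squared bias under first-moment conditions, rather than a uniform bound. The shortest established route to a uniform bound that we know passes through the inversion formula of Gurland \cite{gurland48} and Gil-Pelaez \cite{gilpelaez51}, which underlies the treatment of the sharp frequency cutoff by Dattner, Goldenshluger and Juditsky \cite{dattner11}. The obstacle is then handled inside the proof of that formula.

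Our observation is that the CDF need not be transformed or represented at all. A flat-top estimator has the same low frequencies at bandwidth $h$ as at any smaller bandwidth $\varepsilon$. The difference of the two estimators is therefore an absolutely convergent integral over high frequencies only, and its mean has a bound that does not involve $\varepsilon$. As $\varepsilon\to0$ the second estimator becomes the EDF, which is unbiased. This proves the theorem, whose statement is given in Section \ref{section:bias}.

The ingredients have precedents. Comparing estimators at two bandwidths is familiar from Lepski's method \cite{lepski90}. Letting a smoothing parameter tend to zero is the classical way to prove inversion formulas, and Mynbaev, Martins-Filho and Henderson \cite{mynbaev22} made explicit the link between such formulas and the asymptotic unbiasedness of smoothed estimators; see also \cite{mynbaev26}. What is offered here is the shortcut of using the estimator's own kernel in that limit and subtracting \emph{before} taking expectations. The rates themselves are those of \cite{berg09}.

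The proof in \cite{berg09} takes the flat-top radius to be one, although the definition there allows any radius. We treat every radius, and Section \ref{section:radius} shows that it must appear in the statement. The proofs are compared in Section \ref{section:discussion}, and full details are in the appendix.

\section{Bias with Flat-Top Kernels}
\label{section:bias}

Let $X_1,\ldots,X_n$ be independent copies of a real random variable $X$ with absolutely continuous CDF $F$ and characteristic function $\phi(s)=\E e^{isX}$. A \emph{flat-top function} of radius $c>0$ is a real, even, continuous, square-integrable function $\kappa$ such that
\[
|\kappa|\le1\qquad\text{and}\qquad \kappa(s)=1\ \text{ for }|s|\le c.
\]
Its kernel and integrated kernel are
\begin{equation}
\label{eq:K}
K(x)=\frac1{2\pi}\int_{-\infty}^\infty\kappa(s)e^{-isx}\,ds=\frac1\pi\int_0^\infty\kappa(s)\cos(sx)\,ds,
\qquad
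\bar K(x)=\int_{-\infty}^xK(y)\,dy.
\end{equation}
This is the whole class considered in \cite{berg09}. Neither $\kappa$ nor $K$ is assumed integrable, so when necessary $K$ is read as an $L^2$ limit and $\bar K$ as an improper integral. The estimator with bandwidth $h>0$ is
\[
\hat F_h(t)=\frac1n\sum_{j=1}^n\bar K\left(\frac{t-X_j}{h}\right),
\]
and $\bias(\hat F_h(t))=\E\hat F_h(t)-F(t)$.

Only two properties of $\bar K$ are needed. The first is the usual requirement that the kernel integrate to one:
\begin{equation}
\label{eq:limits}
\bar K\text{ is bounded},\qquad \bar K(-\infty)=0,\qquad \bar K(\infty)=1.
\end{equation}
The second is the definition \eqref{eq:K} with the cosine integrated:
\begin{equation}
\label{eq:sine}
\bar K(x)=\frac12+\frac1\pi\int_0^\infty\kappa(s)\frac{\sin(sx)}{s}\,ds,
\end{equation}
where the integral converges absolutely. Both hold for every flat-top function, as is checked in the appendix.

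Smoothness of the distribution is expressed by one of the three conditions of \cite{berg09}, in which $p,d,D,b$ are positive constants.
\begin{description}
\item[Assumption $A(p)$:] $\int_{-\infty}^\infty|s|^p|\phi(s)|\,ds<\infty$.
\item[Assumption $B$:] $|\phi(s)|\le De^{-d|s|}$ for all $s$.
\item[Assumption $C$:] $\phi(s)=0$ for $|s|\ge b$.
\end{description}

\begin{theorem}[Berg and Politis]
\label{thm:bias}
For every flat-top function of radius $c$ and every $h>0$,
\begin{equation}
\label{eq:main}
\sup_{t\in\mathbb R}\left|\bias\left(\hat F_h(t)\right)\right|\le\frac2\pi\int_{c/h}^\infty\frac{|\phi(s)|}{s}\,ds.
\end{equation}
In particular, the left side of \eqref{eq:main} is
\begin{itemize}
\item[(i)] $o(h^{p+1})$ as $h\to0$, under assumption $A(p)$;
\item[(ii)] at most $\dfrac{2D}{\pi cd}\,he^{-cd/h}$, hence $o(e^{-cd/h})$ as $h\to0$, under assumption $B$;
\item[(iii)] zero for all $h\le c/b$, under assumption $C$.
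\end{itemize}
\end{theorem}

Setting $c=1$ gives the three conclusions of \cite[Theorem 1]{berg09}. The bias rates in terms of the sample size \cite[Corollary 1]{berg09} follow by substitution, on noting that $e^{-cd/h}=n^{-cd/a+o(1)}$ when $h\sim a/\log n$.

\begin{corollary}
As $n\to\infty$, the left side of \eqref{eq:main} is
\begin{itemize}
\item[(i)] $o\left(n^{-(p+1)/(2p+1)}\right)$ under assumption $A(p)$, if $h\sim an^{-1/(2p+1)}$ with $a>0$;
\item[(ii)] $o\left(1/(\sqrt n\log n)\right)$ under assumption $B$, if $h\sim a/\log n$ with $0<a<2cd$.
\end{itemize}
\end{corollary}

\section{The Flat-Top Radius}
\label{section:radius}

Parts (ii) and (iii) are printed in \cite{berg09} with $e^{-d/h}$ and $h\le1/b$. This amounts to a normalization, since replacing $\kappa(s)$ by $\kappa(cs)$ and $h$ by $h/c$ makes the radius one without changing the estimator. The next theorem, which plays no part in the proof of Theorem \ref{thm:bias}, shows that the normalization cannot be dropped.

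\begin{theorem}
\label{thm:radius}
Let $\kappa$ be a flat-top function, and let $c$ be the largest number such that $\kappa=1$ on $[-c,c]$.
\begin{itemize}
\item[(i)] For the Cauchy distribution, $\phi(s)=e^{-d|s|}$, and every $c'>c$,
\[
e^{c'd/h}\sup_{t\in\mathbb R}\left|\bias\left(\hat F_h(t)\right)\right|\longrightarrow\infty\qquad\text{as }h\to0.
\]
\item[(ii)] For the Fej\'er distribution, $\phi(s)=(1-|s|/b)^+$, and every $h>c/b$,
\[
\bias\left(\hat F_h(\pi/b)\right)<0.
\]
\end{itemize}
\end{theorem}

Thus the printed forms of (ii) and (iii) hold for a given kernel exactly when this largest radius is at least one. In that case they follow from Theorem \ref{thm:bias}. Otherwise, as for the trapezoid of radius $.75$ in the simulations of \cite{berg09}, they fail by Theorem \ref{thm:radius} with $c'=1$ and with $h=1/b$. The threshold $c/b$ for unbiasedness was identified earlier, under first-moment conditions, in \cite[Theorem 2 and Remark 2]{chacon14}.

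\section{Discussion and Conclusions}
\label{section:discussion}

The proof of \eqref{eq:main} consists of one subtraction, one use of Fubini's theorem, and one bounded limit. Relative to \cite{berg09}, it removes the integration by parts, the transform of the Heaviside function, the delta function, and the convolution and inversion theorems for generalized functions.

It also removes the two truncations in the Gurland--Gil-Pelaez formula, whose integral is improper at both ends. Near zero, the integrand of that formula need not be absolutely integrable when $X$ has heavy tails; here those frequencies cancel before any expectation is taken. Near infinity, the sine integral representing an indicator converges only conditionally; here $\kappa$ itself provides absolute convergence. Dirichlet's integral and the Riemann--Lebesgue lemma are used only to confirm that $K$ integrates to one, which is part of the definition of the estimator in \cite{berg09}.

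Finally, the proof of Theorem \ref{thm:bias} never uses the independence of the observations or the continuity of $\kappa$, and of $F$ it requires only continuity. It therefore applies unchanged to dependent data with a common continuous marginal distribution, and to the sinc kernel. The statement in \cite{berg09} on censored data is a separate result and is not treated here.

\appendix
\section{Technical Proofs}

\textsc{Proof of Theorem \ref{thm:bias}.}

Fix $t$, put $Y=t-X$, and let $0<\varepsilon<h$. Since $\kappa(hs)=\kappa(\varepsilon s)=1$ for $0\le s\le c/h$, rescaling $s$ in \eqref{eq:sine} and subtracting gives
\begin{equation}
\label{eq:two}
\bar K\left(\frac Yh\right)-\bar K\left(\frac Y\varepsilon\right)
=\frac1\pi\int_{c/h}^\infty\frac{\kappa(hs)-\kappa(\varepsilon s)}{s}\,\sin(sY)\,ds.
\end{equation}
The fraction is absolutely integrable on $(c/h,\infty)$ by the Cauchy--Schwarz inequality, so we may take expectations under the integral sign. As $|\kappa|\le1$ and $|\E\sin(sY)|\le|\E e^{isY}|=|\phi(s)|$,
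\[
\left|\E\hat F_h(t)-\E\bar K\left(\frac Y\varepsilon\right)\right|\le\frac2\pi\int_{c/h}^\infty\frac{|\phi(s)|}{s}\,ds.
\]
Let $\varepsilon\to0$. Since $P(Y=0)=0$, bounded convergence and \eqref{eq:limits} give $\E\bar K(Y/\varepsilon)\to P(Y>0)=F(t)$. This proves \eqref{eq:main}.

On the range of integration in \eqref{eq:main} we have $1/s\le h/c$. Under assumptions $A(p)$ and $B$ the integral is therefore at most
\[
\left(\frac hc\right)^{p+1}\int_{c/h}^\infty s^p|\phi(s)|\,ds=o(h^{p+1})
\qquad\text{and}\qquad
\frac hc\int_{c/h}^\infty De^{-sd}\,ds=\frac{Dh}{cd}\,e^{-cd/h},
\]
respectively. Under assumption $C$ it vanishes when $c/h\ge b$. \qed

\bigskip
\noindent\textsc{Verification of \eqref{eq:limits} and \eqref{eq:sine}.}

Let $K_T(y)=\pi^{-1}\int_0^T\kappa(s)\cos(sy)\,ds$, so that $K_T\to K$ in $L^2$. Integrate $K_T$ from $0$ to $x$ and let $T\to\infty$ to obtain
\[
\int_0^xK(y)\,dy=\frac1\pi\int_0^\infty\kappa(s)\frac{\sin(sx)}s\,ds
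=\frac1\pi\int_0^{cx}\frac{\sin u}u\,du+\frac1\pi\int_c^\infty\frac{\kappa(s)}s\sin(sx)\,ds.
\]
The integrals converge absolutely because $\kappa(s)/s$ is integrable on $(c,\infty)$, by the Cauchy--Schwarz inequality. As $x\to\pm\infty$, the first term on the right tends to $\pm\frac12$ (Dirichlet's integral) and the second tends to $0$ (the Riemann--Lebesgue lemma). Hence $\bar K(x)=\frac12+\int_0^xK(y)\,dy$, which gives \eqref{eq:sine} and the two limits in \eqref{eq:limits}. Being continuous with finite limits at $\pm\infty$, $\bar K$ is bounded. \qed

\bigskip
\noindent\textsc{Proof of Theorem \ref{thm:radius}.}

Both distributions are symmetric, so $\E\sin(sY)=\phi(s)\sin(st)$, and both have integrable $\phi$. Take expectations in \eqref{eq:two}, let $\varepsilon\to0$ by dominated convergence, and substitute $u=hs$. The result is
\begin{equation}
\label{eq:exact}
-\pi\bias\left(\hat F_h(t)\right)=\int_c^\infty\frac{1-\kappa(u)}u\,\phi\left(\frac uh\right)\sin\left(\frac{ut}h\right)du.
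\end{equation}
The function $1-\kappa$ is continuous and nonnegative, and by the maximality of $c$ it does not vanish identically on any interval $(c,c_1)$ with $c_1>c$.

For (i), fix $c_1\in(c,c')$ and take $t=\pi h/c'$, so that the sine is positive on $(c,c')$. The interval $(c,c_1)$ contributes at least $me^{-c_1d/h}$ to \eqref{eq:exact}, where
\[
m=\int_c^{c_1}\frac{1-\kappa(u)}u\sin\left(\frac{\pi u}{c'}\right)du>0.
\]
The interval $(c_1,c')$ contributes a nonnegative amount, and $(c',\infty)$ contributes at most $2h(c'd)^{-1}e^{-c'd/h}$ in absolute value. Therefore
\[
\pi e^{c'd/h}\left|\bias\left(\hat F_h(t)\right)\right|\ge me^{(c'-c_1)d/h}-\frac{2h}{c'd}\longrightarrow\infty.
\]

For (ii), take $t=\pi/b$. The product $\phi(u/h)\sin(ut/h)$ is positive on the nonempty interval $(c,bh)$ and zero beyond it, so the integral in \eqref{eq:exact} is positive. \qed

\end{document}
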